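\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{appr}{Approximation}
\newcommand{\high}{\mathrm{high}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Minimax Regret for Dyadic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile health interventions can address a patient from day to day and the patient's relationship with a care partner from week to week. Dyadic RL learns both kinds of decision by Bayesian linear regression, but its known regret bound is far from optimal and requires every week of every dyad to follow the same model. In this paper, we show that changing only the prior makes dyadic RL minimax optimal to leading order. Over $K$ dyads, each with $W$ time blocks of length $H$, the regret is $\tilde O(\sqrt{H^3DKW}+H^3D)$ with high probability, where $D$ is the product of the sizes of the two state spaces and the two action spaces. No clipping, variance estimation or rare updating is needed. The guarantee extends, with the same tuning, to dyads that deviate from the model by an unknown amount and to data that arrive late. We also give a lower bound that matches the leading term up to a logarithm.
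\end{abstract}

\section{Introduction}

A patient recovering from a stem cell transplant often relies on a family member to keep to a demanding medication schedule. A mobile health system can support such a pair, called a \emph{dyad}, with daily prompts to the patient and weekly activities for both members. \citet{li2023} proposed dyadic RL to learn when to deliver each. It chooses the daily actions by randomized least-squares value iteration (RLSVI) and the weekly actions by Thompson sampling.

Their main theorem concerns a tabular environment with $K$ dyads, $W$ time blocks per dyad and $H$ periods per block. It bounds the expected regret by
\begin{equation}\label{eq:old}
\tilde O\big(H^3S^{3/2}A^{1/2}|\cS^{\high}|^{1/2}\sqrt{KW}\big),
\end{equation}
where $S=|\cS^{\high}|(|\cA^{\high}|+1)(|\cS^{\low}|+1)$ and $A=|\cA^{\high}\cup\cA^{\low}|$. They accept this rate in order to keep plain Bayesian regression, which health scientists can interpret. Three difficulties stand in the way of a sharp guarantee for such an algorithm.
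\begin{enumerate}
\item Cancelling noise: Independent posterior draws average out over states. The analysis behind \eqref{eq:old} compensates by inflating the noise variance to order $H^3S$.
\item Reused data: The regressions are refitted in every block, so their targets depend on the transitions being averaged. The usual remedy costs a term quadratic in the number of states.
\item An imperfect model: Dyads differ, treatments have delayed effects, and several dyads are enrolled at once. None of this is covered by \eqref{eq:old}.
\end{enumerate}

We keep the algorithm and change its prior. We center the prior at $2H$, which amounts to subtracting a constant from one reward in each block, and we let its weight grow like the square root of the number of blocks. Write
\[
D=|\cS^{\high}|\,|\cA^{\high}|\,|\cS^{\low}|\,|\cA^{\low}|\le SA .
\]
We make three contributions.
\begin{enumerate}
\item We prove a high-probability regret bound with leading term $\tilde O(\sqrt{H^3DKW})$, and we show that no algorithm does better by more than a logarithm. This term is smaller than \eqref{eq:old} by a factor of at least $H^{3/2}S|\cS^{\high}|^{1/2}$.
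\item We bound the lower-order term by $\tilde O(H^2D\min\{H,|\cS^{\low}|\})$, even though all data are reused in every block. The dependence on all four state and action spaces is therefore optimal at every sample size. The main new tool is a chaining argument over the paths of the visit counts.
\item We weaken the assumptions. The high-level states may evolve arbitrarily. Deviations of size $\varepsilon$ from a common model cost $\tilde O(\varepsilon H^2)$ per block, and a delay of $B$ blocks costs $O(BH^2D)$ in total. The algorithm knows neither $\varepsilon$ nor $B$.
\end{enumerate}

Section~\ref{sec:setup} describes the environment and the algorithm, and Section~\ref{sec:theory} states the bounds. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Related work}

With one high-level state and one high-level action, the problem is an episodic MDP with $S$ states, $A$ actions, stage-dependent transitions and $T$ episodes. Our bound for RLSVI then reads $\tilde O(\sqrt{H^3SAT}+H^2SA\min\{H,S\})$. We use this notation for the comparisons.

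\paragraph{Randomized Value Functions}
RLSVI is due to \citet{osband2016}. \citet{russo2019} proved the bound $\tilde O(H^3S^{3/2}\sqrt{AT})$, from which \eqref{eq:old} is derived, and \citet{agrawal2021} obtained $\tilde O(H^{5/2}S\sqrt{AT})$ with clipping. \citet{xiong2022} reached $\tilde O(\sqrt{H^3SAT}+H^4S^2A)$ by combining clipping, one Gaussian draw shared by all states, and noise scaled by estimated variances. Their leading term dominates once $T\gtrsim H^5S^3A$, and ours once $T\gtrsim HSA\min\{H,S\}^2$. The optimal leading term is also known for the maximum of several posterior samples \citep{tiapkin2022}, for quantiles of an ensemble \citep{cassel2026}, and for the Bayesian regret of posterior sampling \citep{goo2026}. We know of no published worst-case bound of this order for unclipped RLSVI with one independent draw per coefficient.

\paragraph{Optimistic Priors}
Exploration through fictitious favorable observations appears in \citet{szita2008} and \citet{tiapkin2022}. \citet{osband2019} use an optimistic prior mean in their Bayesian analysis of RLSVI. The closest idea to our tuning is the \emph{quasi-optimism} of \citet{lee2025}. They show that clipped value iteration with a bonus $c/n$, where $n$ is the visit count and $c$ grows like $\sqrt T$, attains the optimal leading term without estimating variances. Our prior produces a bonus of this form, and Lemma~\ref{lem:opt} is a version of their quasi-optimism lemma. Their lower-order term is quadratic in $S$.

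\paragraph{Lower-Order Terms}
\citet{azar2017} first attained the optimal leading term, and we borrow their use of total variance and of coordinatewise Bernstein bounds. \citet{menard2021} obtained the lower-order term $\tilde O(H^4SA)$ with a model-free method. \citet{zamir2026} removed all logarithms from the leading term, with lower-order term $\tilde O(H^3S^2A)$. \citet{zhang2024} proved a bound that is optimal up to logarithms for every $T$. Their optimistic algorithm updates a transition estimate only when its count doubles, which permits a union bound over the \emph{profiles} of doubling times. That argument is our starting point. An algorithm that refits in every episode has too many profiles for it, so we approximate the profile at successively finer resolutions, in the manner of \citet{dudley1967}. Additive costs for misspecification and for delay are known for other algorithms; see \citet{zanette2020} and \citet{howson2023}.

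\section{Dyadic RL with an Optimistic Prior}\label{sec:setup}

\subsection{Notation and setup}

We index block $w$ of dyad $k$ by $t=(k-1)W+w$ and put $T=KW$. A block has stages $h=0,\dots,H$. At stage $0$ the agent sees a high-level state in $\cS^{\high}$ and picks a high-level action in $\cA^{\high}$. At each stage $h\ge1$ it sees a low-level state in $\cS^{\low}$, picks a low-level action in $\cA^{\low}$, and receives a reward in $[0,1]$. All four sets are finite, and the reward at stage $0$ is zero.

Following \citet{li2023}, we take the \emph{state} to be $x_{t,0}=s^{\high}_t$ at stage $0$ and $x_{t,h}=(s^{\high}_t,a^{\high}_t,s^{\low}_{t,h})$ at stage $h\ge1$. States of different stages are regarded as distinct, and stage $H+1$ has a single terminal state. A \emph{cell} $z=(x,a)$ is a state together with an action, and $z_{t,h}$ is the cell visited at stage $h$ of block $t$. There are at most $2HD$ cells, each with at most $|\cS^{\low}|$ possible successors.

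\subsection{An approximation for the environment}

The \emph{past} consists of all earlier states, actions and rewards, together with any latent variables of the environment. The environment depends on the algorithm's random draws only through the actions.

\begin{appr}[Approximate Block Model]\label{appr}
There are $\varepsilon\ge0$ and, for each cell $z$, a number $R_z\in[0,1]$ (zero at stage $0$) and a distribution $P_z$ on the successors of $z$, such that at every visit to $z$:
\begin{enumerate}
\item the conditional mean of the reward given the past is within $\varepsilon$ of $R_z$;
\item the conditional law of the next state, given the past and that reward, is within $\varepsilon$ of $P_z$ in total variation.
\end{enumerate}
\end{appr}

The two approximations of \citet{li2023} imply this one with $\varepsilon=0$. They also require the high-level states to form a Markov chain unaffected by the actions, whereas we assume nothing about those states. When $\varepsilon>0$, the deviations may depend on the dyad and on the whole treatment history. This allows for heterogeneous dyads and for delayed effects such as accumulated burden.

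To accommodate dyads who are in the trial simultaneously, we allow a \emph{delay} of $B\in\{0,1,\dots\}$ blocks. The regressions for block $t$ use the blocks up to a deterministic index that is nondecreasing in $t$ and lies between $t-1-B$ and $t-1$. Sequential enrollment corresponds to $B=0$.

\subsection{The algorithm}

Working backward from stage $H$, dyadic RL regresses the reward plus the sampled value of the next state on features of the cell. It uses the prior $N(0,\lambda^{-1}I)$ and noise variance $\sigma^2$, draws once from the posterior, and acts greedily. In block $t$ the parameters are $(\lambda_t,\sigma_t)$ at stages $h\ge1$ and $(\lambda_{\TS,t},\sigma_{\TS,t})$ at stage $0$. With one-hot features, the coefficient of a cell with targets $u_1,\dots,u_n$ is drawn independently from
\[
N\Big(\frac{u_1+\dots+u_n}{n+\lambda\sigma^2},\ \frac{\sigma^2}{n+\lambda\sigma^2}\Big).
\]

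We change two inputs. First, we subtract $2H$ from the last reward of each block before passing it to the algorithm. This does not affect the regret of any policy, and it is equivalent to centering the prior at $2H$. Second, we set
\begin{equation}\label{eq:tuning}
\lambda_t\sigma_t^2=\lambda_{\TS,t}\sigma_{\TS,t}^2=m_t,\qquad m_t=\sqrt{\frac{t}{HD}} .
\end{equation}

Let $r_{z,i}$ and $x'_{z,i}$ be the original reward and the next state at the $i$th visit to $z$, and let $n_t(z)$ be the number of these observations used in block $t$. After adding $2H$ back to each sampled coefficient, the computation is
\begin{equation}\label{eq:alg}
Q^t(z)=\frac{2Hm_t+\sum_{i\le n_t(z)}\big(r_{z,i}+V^t(x'_{z,i})\big)}{n_t(z)+m_t}
+\frac{\sigma_{t,z}\,\xi_{t,z}}{\sqrt{n_t(z)+m_t}},
\qquad V^t(x)=\max_aQ^t(x,a).
\end{equation}
Here $V^t=0$ at the terminal state, the $\xi_{t,z}$ are independent standard normal variables, and $\sigma_{t,z}$ is $\sigma_{\TS,t}$ at stage $0$ and $\sigma_t$ otherwise. Ties are broken by a fixed rule.

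The two levels can be updated in either of two orders. In the \emph{synchronous} order, all actions are greedy for \eqref{eq:alg}. This is RLSVI with horizon $H+1$, the form used in the proof of \citet{li2023}. Their pseudocode follows the \emph{lagged} order, in which the high-level targets come from the previous block's draw. The high-level action then maximizes \eqref{eq:alg} with $V^{t-1}$ in place of $V^t$ on the right. We cover both orders, and $Q^t,V^t$ always denote the quantities in \eqref{eq:alg}.

We also consider an optional \emph{doubling rule}, under which each cell uses only its first $2^i-1$ observations, with $i$ as large as the available data allow.

\section{Regret Bounds}\label{sec:theory}

For a deterministic Markov policy $\pi$, let $V^\pi(x)$ be the expected reward from $x$ to the end of the block in the model $(R,P)$, and let $V^*=\max_\pi V^\pi$. If $\pi^t$ is the policy used in block $t$, the regret is
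\[
\Reg(K,W)=\sum_{t=1}^{KW}\big(V^*(x_{t,0})-V^{\pi^t}(x_{t,0})\big).
\]
Under the assumptions of \citet{li2023}, its expectation is the quantity bounded in \eqref{eq:old}.

\begin{theo}[Regret Bound]\label{thm:upper}
Suppose that Approximation~\ref{appr} holds and that the delay is at most $B$. Run dyadic RL with one-hot features, the shifted rewards, the tuning \eqref{eq:tuning}, and any deterministic positive noise variances satisfying
\[
\sigma_{\TS,t}^2\le H,\qquad
\sigma_t^2\le\begin{cases}H&\text{in the synchronous order,}\\ H/m_t&\text{in the lagged order.}\end{cases}
\]
There is an absolute constant $C$ such that for all $K,W\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg(K,W)\le C\Big(L\sqrt{H^3DKW}+L^5\Lambda H^2D+BH^2D+L^4\varepsilon H^2KW\Big),
\end{equation}
where $L=\log(eHDKW/\delta)$ and $\Lambda=\min\{H,|\cS^{\low}|\}$. Under the doubling rule, \eqref{eq:main} holds with $\Lambda=1$.
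\end{theo}

Consider the original setting, $\varepsilon=B=0$. The regret never exceeds $HKW$, and $\min\{HKW,\Lambda H^2D\}\le\sqrt{\Lambda H^3DKW}$. Taking $\delta=1/(KW)$ therefore gives
\begin{equation}\label{eq:all}
\E\Reg(K,W)\le\tilde O\big(\sqrt{\Lambda H^3DKW}\big)\le\tilde O\big(H^2\sqrt{DKW}\big)
\qquad\text{for all }K,W .
\end{equation}
This is smaller than \eqref{eq:old} by a factor of at least $HS|\cS^{\high}|^{1/2}$ at every sample size. By \eqref{eq:main}, the rate improves to $\tilde O(\sqrt{H^3DKW})$ once $KW\ge\Lambda^2HD$. Under the doubling rule, that rate holds for all $K$ and $W$.

The next theorem shows that this rate is optimal. Its construction adapts that of \citet{domingues2021} so that both high-level spaces enter the bound.

\begin{theo}[Lower Bound]\label{thm:lower}
Let $H\ge3$, $|\cA^{\low}|\ge2$ and $4\le|\cS^{\low}|\le|\cA^{\low}|^{\lfloor H/3\rfloor}+2$. For all $K,W$ and every algorithm, there is an environment satisfying both approximations of \citet{li2023} in which the expected regret is at least
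\[
\frac1{400}\min\Big\{HKW,\ \sqrt{H^3DKW}\Big\}.
\]
\end{theo}

When $\varepsilon>0$, one may prefer to compete in each block with an oracle that knows the dyad's true dynamics. Each stage changes a Bellman backup by at most $\varepsilon$ through the reward and $\varepsilon H$ through the transition. By backward induction, the oracle's expected reward is at most $V^*+2\varepsilon H^2$, and that of $\pi^t$ is at least $V^{\pi^t}-2\varepsilon H^2$. So \eqref{eq:main} also holds against this benchmark.

We close with the idea of the proof. The prior keeps $V^t$ from falling much below $V^*$, so it suffices to bound the Bellman errors at the visited cells. Suppose that all visit counts are known, at all times, to relative accuracy $2^{-j}$. This takes about $HD2^j$ bits and, for fixed sequences of sampled transitions, determines $V^t$ to within about $H^22^{-j}$. The product is $H^3D$ at every resolution, which explains the lower-order term. We approximate $V^t$ from \emph{below} at each resolution. The approximation error is then nonnegative and nearly a submartingale along the trajectory, so its total variance is controlled by the Bellman errors themselves.

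\section*{Discussion}

Theorem~\ref{thm:upper} shows that plain Bayesian regression is compatible with optimal regret. Its scope is limited in the following ways.
\begin{enumerate}
\item Exploration is driven by the prior, and the proof treats the posterior noise as a perturbation. We make no claim about the zero-mean prior with $\lambda\sigma^2=1$ analyzed by \citet{li2023}.
\item Without the doubling rule, our upper and lower bounds differ by a factor of up to $\sqrt\Lambda$ when $HD<KW<\Lambda^2HD$. We have not optimized constants or logarithms.
\item The lagged order is covered only with decreasing low-level noise. The synchronous order permits any constant variance up to $H$, including $\sigma=1$.
\item Regret is measured from the high-level state that was observed. If actions influence later high-level states, the benchmark does not include the gain from steering them.
\end{enumerate}

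\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first prove \eqref{eq:main} with $\Lambda=H$. Section~\ref{app:variants} gives the changes for $\Lambda=|\cS^{\low}|$ and for the doubling rule.

\subsection{Preliminaries}

The letter $C$ denotes absolute constants. We write $P_zf$ and $\V_zf$ for the mean and variance of $f$ under $P_z$. The proof excludes at most $C(HDT)^2$ events, each of probability at most $2e^{-L}$. We multiply $L$ by a large absolute constant, so that their union has probability at most $\delta$. ``With high probability'' means outside these events.

Since the regret is at most $HT$, we may assume that $\varepsilon\le1/H$. Call a block $t\le T$ \emph{active} if $m_t\ge8L$. At most $\min\{T,64HDL^2\}\le8L\sqrt{HDT}$ blocks are not active, and their regret is at most $8L\sqrt{H^3DT}$. From now on, sums over $t$ run over active blocks. By \eqref{eq:tuning},
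\begin{equation}\label{eq:sums}
H^2Dm_T=\sqrt{H^3DT},\qquad\sum_t\frac H{m_t}\le2\sqrt{H^3DT}.
\end{equation}

\paragraph{Concentration.}
We use a standard form of the inequality of \citet{freedman1975}. Let $X_i$ be martingale differences with $|X_i|\le b$, let $\E_{i-1}$ denote conditional expectation, and let $0<\eta\le1/b$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{equation}\label{eq:freedman}
\E\exp\Big(\eta\sum_iX_i-\eta^2\sum_i\E_{i-1}X_i^2\Big)\le1 .
\end{equation}
Hence $\sum X_i\le\eta\sum\E_{i-1}X_i^2+L/\eta$ with probability at least $1-e^{-L}$. For adapted $X_i\in[0,b]$, centering and taking $\eta=1/(2b)$ shows that each of
\begin{equation}\label{eq:convert}
\sum X_i\le2\sum\E_{i-1}X_i+2bL,\qquad\sum\E_{i-1}X_i\le2\sum X_i+4bL
\end{equation}
holds with probability at least $1-e^{-L}$.

\paragraph{The Gaussian draws.}
With high probability, $|\xi_{t,z}|\le\sqrt{2L}$ for all $t\le T$ and all $z$. We condition on such an array and treat it as deterministic. Approximation~\ref{appr} is unaffected. In an active block $\sigma_{t,z}^2\le H$ in either order. So for every $n\ge0$, writing $m=m_t$ and $\kappa=m/(n+m)$,
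\begin{equation}\label{eq:noise}
\frac{\sigma_{t,z}|\xi_{t,z}|}{\sqrt{n+m}}\le\sqrt{\frac{2HL\kappa}m}\le\frac{H\kappa}4+\frac{2L}m,
\qquad
\frac{\sqrt{nL}}{n+m}\le\sqrt{\frac{L\kappa}m}\le\frac{H\kappa}4+\frac Lm .
\end{equation}

\paragraph{Tapes.}
Give each cell an independent \emph{tape} $y_{z,1},y_{z,2},\dots$ of independent draws from $P_z$. At the $i$th visit to $z$, generate the reward and then read $y_{z,i}$. Given $y_{z,i}$, generate $x'_{z,i}$ from a maximal coupling of $P_z$ with the true conditional law, using fresh randomness. The resulting process has the correct law. A \emph{mismatch}, meaning $x'_{z,i}\ne y_{z,i}$, has conditional probability at most $\varepsilon$. The past now includes the tape entries already read.

With high probability, the following statements hold for all cells $z$, active blocks $t$ and $n<T$. In (a) and (b), $n$ is at most the number of visits to $z$.
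\begin{enumerate}
\item[(a)] $|\sum_{i\le n}r_{z,i}-nR_z|\le\varepsilon n+\sqrt{nL}$.
\item[(b)] The first $n$ visits to $z$ contain at most $2\varepsilon n+2L$ mismatches. The whole trial contains at most $M=2\varepsilon HT+2L$.
\item[(c)] $|\sum_{i\le n}(V^*(y_{z,i})-P_zV^*)|\le\frac{L}{Hm_t}\,n\V_zV^*+Hm_t$.
\end{enumerate}
Here (a) is the Azuma--Hoeffding inequality, (b) follows from \eqref{eq:convert}, and (c) follows from \eqref{eq:freedman} with $\eta=L/(Hm_t)$.

\subsection{Near optimism}

Put $\beta_t=7HL/m_t+6\varepsilon H^2$. In active blocks, $\beta_t\le7H$.

\begin{lemm}\label{lem:opt}
With high probability, $V^t\ge V^*-\beta_t$ at all states in all active blocks.
\end{lemm}

\begin{proof}
Fix an active $t$, and let $m=m_t$ and $\gamma=4L/(Hm)$. For an optimal policy $\pi^*$ and a state $x$ of stage $h$, consider the risk-sensitive value \citep{howard1972} in the model $(R,P)$:
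\[
G(x)=-\frac1\gamma\log\E^{\pi^*}\Big[\exp\Big(-\gamma\sum_{h'=h}^HR_{z_{h'}}\Big)\,\Big|\,x_h=x\Big].
\]
The sum lies in $[0,H]$. So $0\le G\le H$, and Hoeffding's lemma gives $G\ge V^*-\gamma H^2/8=V^*-HL/(2m)$. For $z=(x,\pi^*(x))$, the variables $\exp\{\gamma(G(x)-R_z-G(y_{z,i}))\}$ are independent with mean one. By Markov's inequality, with high probability, for all such $z$ and all $n<T$,
\begin{equation}\label{eq:risk}
\sum_{i\le n}\big(R_z+G(y_{z,i})\big)\ge nG(x)-Hm/4 .
\end{equation}

Let $\alpha=3L/m+3\varepsilon H$. We show by backward induction that $V^t\ge G-(H+1-h)\alpha$ at stage $h$. Both sides vanish at stage $H+1$. Take $z=(x,\pi^*(x))$ at stage $h$, with $n=n_t(z)$ and $\kappa=m/(n+m)$. By (a), (b) and \eqref{eq:risk},
\[
\sum_{i\le n}\big(r_{z,i}+G(x'_{z,i})\big)\ge nG(x)-Hm/4-2HL-\sqrt{nL}-3\varepsilon Hn .
\]
We have $2HL\le Hm/4$. Substituting in \eqref{eq:alg}, and using \eqref{eq:noise} and the induction hypothesis, gives
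\[
V^t(x)\ge Q^t(z)\ge2H\kappa+(1-\kappa)G(x)-H\kappa-\alpha-(H-h)\alpha\ge G(x)-(H+1-h)\alpha .
\]
Finally, $HL/(2m)+(H+1)\alpha\le\beta_t$.
\end{proof}

\subsection{Profiles and lower envelopes}

An \emph{edit list} $\omega$ is a set of triples $(z,i,x')$, where $i\le T$ and $x'$ is a successor of $z$, with at most one triple for each $(z,i)$. Let $y^\omega$ be the tapes with $y_{z,i}$ replaced by $x'$ for each triple. For an active $t$, an integer $0\le n<T$ and a real $\rho\in[0,n]$, define
\[
\Phi^{t,\omega}_{z,n,\rho}f=\frac{2Hm_t+\rho+\sum_{i\le n}f(y^\omega_{z,i})}{n+m_t}+\frac{\sigma_{t,z}\xi_{t,z}}{\sqrt{n+m_t}} .
\]
The algorithm applies this operator with $n=n_t(z)$, with $\rho=\rho_t(z):=\sum_{i\le n_t(z)}r_{z,i}$, and with $\omega$ the list of mismatches among the observations used in block $t$.

For $j\ge0$, the pairs $(n,\rho)$ are partitioned into \emph{level-$j$ boxes} according to the two indices
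\[
\lfloor2^j\log_2(1+n)\rfloor,\qquad\lfloor2^j\log_2(1+\rho)\rfloor .
\]
Each partition refines the preceding one.

\begin{lemm}\label{lem:stable}
Each operator $\Phi$ is monotone and $1$-Lipschitz in the supremum norm. Every backward recursion that starts from zero and uses these operators, maxima and infima has values in $[-5H,5H]$. If $\|f\|_\infty\le5H$ and $(n,\rho),(n',\rho')$ lie in the same level-$j$ box, then
\[
|\Phi^{t,\omega}_{z,n,\rho}f-\Phi^{t,\omega}_{z,n',\rho'}f|\le13H2^{-j}.
\]
\end{lemm}

\begin{proof}
The first claim is immediate. By \eqref{eq:noise} and $m_t\ge8L$,
\[
|\Phi f|\le\tfrac94H\kappa+(1-\kappa)(1+\|f\|_\infty)+\tfrac14\le\max\{\tfrac94H,\|f\|_\infty\}+\tfrac54 .
\]
Iterating $H+1\le2H$ times gives the second claim.

For the third, suppose that $n\le n'$ and put $u=2^{-j}$. Since $2^u\le1+u$ and $\rho\le n$, both $n'-n$ and $|\rho'-\rho|$ are at most $u(1+n)\le u(n+m_t)$. Changing the numerator of the first fraction thus changes that fraction by at most $6Hu$. The fraction has absolute value at most $6H$, so changing its denominator costs at most another $6Hu$. The Gaussian term has absolute value at most $H$ and changes by at most $Hu$.
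\end{proof}

Call $(n,\rho)$ \emph{admissible} for $z$ if $|\rho-nR_z|\le\varepsilon n+\sqrt{nL}$. A \emph{level-$j$ profile} consists of:
\begin{itemize}
\item for each $t\le T$ and each cell $z$, a level-$j$ box containing an admissible pair, such that both box indices are nondecreasing in $t$;
\item edit lists $\omega_1\subseteq\dots\subseteq\omega_T$ with $|\omega_T|\le M$.
\end{itemize}
A nondecreasing sequence of indices is determined by the first time it reaches or exceeds each of at most $2^j\log_2T$ positive values. Each edit is determined by its triple and the time it enters. The number $\mathcal N_j$ of level-$j$ profiles therefore satisfies
\begin{equation}\label{eq:entropy}
\log\mathcal N_j\le4HD\,2^j\log_2T\,\log(T+1)+M\log(1+2HD^2T^2)\le C(HD2^jL^2+ML).
\end{equation}
A level-$j$ profile determines a profile at each coarser level, with the same edit lists.

Given a level-$j$ profile and an active $t$, define its \emph{lower envelope} by $V^{t,j}=0$ at the terminal state and
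\[
Q^{t,j}(z)=\inf_{(n,\rho)}\Phi^{t,\omega_t}_{z,n,\rho}V^{t,j},\qquad V^{t,j}(x)=\max_aQ^{t,j}(x,a).
\]
The infimum runs over the admissible pairs in the box assigned to $(t,z)$. Also set
\[
V^{t,-1}=V^*-\beta_t,\qquad U^{t,j}=V^{t,j}-V^{t,j-1},\qquad b_j=\min\{13H,\,52H^22^{-j}\}\qquad(j\ge0).
\]
By Lemma~\ref{lem:stable}, two recursions that use the same edit list and pairs from the same level-$j$ boxes differ by at most $\min\{10H,26H^22^{-j}\}\le b_{j+1}$. Also $|V^{t,-1}|\le7H$. Thus $\|U^{t,j}\|_\infty\le b_j$ for every $j\ge0$, every profile and every realization of the tapes.

When (a) and (b) hold, the pairs $(n_t(z),\rho_t(z))$ and the mismatch lists used by the algorithm define the \emph{realized} profile at each level. For this profile, put $F^{t,j}=V^t-V^{t,j}$. The algorithm's pair is among those in each infimum. Monotonicity for $j\ge0$, and Lemma~\ref{lem:opt} for $j=-1$, therefore give
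\begin{equation}\label{eq:F}
0\le F^{t,j}\le b_{j+1}\qquad(j\ge-1).
\end{equation}

Let $J=\lceil\log_2T\rceil$ and $\eta_j=\tau/b_j$, where $\tau\in(0,1/2]$ is a deterministic number chosen below. For a level-$j$ profile, define
\[
Y^j_z=\max_{t\text{ active},\ 0\le n<T}\Big\{\eta_j\Big|\sum_{i\le n}\big(U^{t,j}(y_{z,i})-P_zU^{t,j}\big)\Big|-\eta_j^2\,n\,\V_zU^{t,j}\Big\}\ \ge0 .
\]

\begin{lemm}\label{lem:chain}
With high probability, for all $0\le j\le J$ and all level-$j$ profiles,
\[
\sum_zY_z^j\le C(HD2^jL^2+ML).
\]
\end{lemm}

\begin{proof}
Fix $j$ and a profile. On the states of stage $h+1$, the functions $U^{t,j}$ depend only on the tapes of stages after $h$. Conditionally on those tapes, the variables $Y_z^j$ for the cells of stage $h$ are independent, since each depends only on its own tape. The summands are bounded by $2b_j$, and $\eta_j\le1/(2b_j)$. Summing \eqref{eq:freedman} over $t$, $n$ and the two signs shows that $e^{Y_z^j}$ has conditional mean at most $2T^2$.

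The variables $Y^j_z$ of later stages do not depend on the tapes of stage $h$. Integrating out stages $0,1,\dots,H$ in turn thus gives $\E\exp(\sum_zY^j_z)\le(2T^2)^{2HD}$. By Markov's inequality and a union bound, with probability at least $1-e^{-L}$ every level-$j$ profile satisfies
\[
\sum_zY_z^j\le2HD\log(2T^2)+\log\mathcal N_j+L .
\]
Now apply \eqref{eq:entropy}.
\end{proof}

\subsection{The total Bellman error}

From here on we use the realized profile. For $z=z_{t,h}$, let $e_{t,h}$ be the largest of the numbers
\[
|Q^t(z)-R_z-P_zV^t|\qquad\text{and}\qquad|Q^{t,j}(z)-R_z-P_zV^{t,j}|,\quad0\le j\le J .
\]
By Lemma~\ref{lem:stable}, $e_{t,h}\le11H$. Define
\[
\cE=\sum_t\sum_{h=0}^He_{t,h},\qquad\Xi=L\sqrt{H^3DT}+\varepsilon H^2T+H^2L .
\]
By \eqref{eq:sums}, $\sum_t\beta_t+HM\le C\Xi$. The next lemma bounds the errors in terms of variances, and the one after it bounds the variances in terms of the errors.

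\begin{lemm}\label{lem:bellman}
With high probability, for every active $t$ and every $h$, writing $z=z_{t,h}$ and $v=n_t(z)+m_t$,
\begin{equation}\label{eq:bellman}
e_{t,h}\le C\bigg[\frac{Hm_t}v+\frac L{m_t}+\varepsilon H+\frac{L\,\V_zV^*}{Hm_t}
+\sum_{j=0}^J\Big(\eta_j\V_zU^{t,j}+\frac{Y^j_z}{\eta_jv}\Big)+b_{J+1}\bigg].
\end{equation}
\end{lemm}

\begin{proof}
Write $m=m_t$. Let $(n,\rho)$ be any admissible pair in the level-$0$ box of $(n_t(z),\rho_t(z))$, so that $n+m\ge v/2$. Let $f$ be $V^t$ or one of $V^{t,0},\dots,V^{t,J}$. It suffices to bound the absolute value of
\begin{align*}
\Phi^{t,\omega_t}_{z,n,\rho}f-R_z-P_zf
={}&\frac{m(2H-R_z-P_zf)}{n+m}+\frac{\rho-nR_z}{n+m}+\frac{\sigma_{t,z}\xi_{t,z}}{\sqrt{n+m}}\\
&+\frac{\sum_{i\le n}\big(f(y^{\omega_t}_{z,i})-f(y_{z,i})\big)}{n+m}
+\frac{\sum_{i\le n}\big(f(y_{z,i})-P_zf\big)}{n+m}.
\end{align*}
By admissibility and \eqref{eq:noise}, the first three terms contribute at most $C(Hm/v+L/m+\varepsilon)$. By (b), the list $\omega_t$ has at most $2\varepsilon n_t(z)+2L$ edits at $z$, so the fourth contributes at most $C(\varepsilon H+Hm/v)$. For the fifth, expand
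\[
V^{t,j}=V^*-\beta_t+U^{t,0}+\dots+U^{t,j},\qquad V^t=V^{t,J}+F^{t,J}.
\]
The constant $\beta_t$ cancels. Apply (c) to $V^*$, the definition of $Y_z^j$ to each $U^{t,j}$, and \eqref{eq:F} to $F^{t,J}$.
\end{proof}

\begin{lemm}\label{lem:var}
With high probability,
\[
\sum_{t,h}\V_{z_{t,h}}F^{t,j}\le Cb_{j+1}(\cE+\Xi)\quad\text{for }-1\le j\le J,
\qquad\text{and}\qquad
\sum_{t,h}\frac{L\,\V_{z_{t,h}}V^*}{Hm_t}\le C\Xi .
\]
\end{lemm}

\begin{proof}
Along the trajectory of one block, any function $f$ satisfies
\begin{equation}\label{eq:telescope}
\sum_{h=0}^H\V_{z_h}f\le\sum_{h=0}^{H-1}\big(P_{z_h}f^2-f(x_{h+1})^2\big)
+\sum_{h=1}^H\big(f(x_h)^2-(P_{z_h}f)^2\big)+f(x_{H+1})^2 .
\end{equation}
Indeed, the right side exceeds the left by $(P_{z_0}f)^2$.

Fix $j$, put $b=b_{j+1}$, and let $\Gamma$ denote the first sum in the lemma. Apply \eqref{eq:telescope} with $f=F^{t,j}$ and sum over $t$. By \eqref{eq:F}, the terminal terms total at most $b\sum_t\beta_t$.

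For $h\ge1$ the action is greedy, so $V^t(x_{t,h})=Q^t(z_{t,h})\le R_{z_{t,h}}+P_{z_{t,h}}V^t+e_{t,h}$. Also
\[
V^{t,j}(x_{t,h})\ge R_{z_{t,h}}+P_{z_{t,h}}V^{t,j}-e_{t,h}.
\]
For $j\ge0$ this follows from $V^{t,j}(x_{t,h})\ge Q^{t,j}(z_{t,h})$, and for $j=-1$ from the Bellman equation for $V^*$. Subtracting gives
\[
F^{t,j}(x_{t,h})\le P_{z_{t,h}}F^{t,j}+2e_{t,h}.
\]
Since $0\le F^{t,j}\le b$, the middle sums in \eqref{eq:telescope} total at most $4b\cE$.

In the first sum on the right of \eqref{eq:telescope}, replace each $x_{t,h+1}$ by the tape entry read at that step. This costs at most $b^2M$ overall. The envelopes may depend on tape entries that have not yet been read, so we treat each stage $h$ separately. Let $\mathcal G_t$ be generated by the past just before the tape is read at $(t,h)$, together with the \emph{entire} tapes of all stages after $h$. These $\sigma$-fields increase with $t$. Tapes are independent and are read in order, so the entry read at $(t,h)$ has law $P_{z_{t,h}}$ given $\mathcal G_t$, and it is $\mathcal G_{t+1}$-measurable.

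On stage $h+1$, the function $F^{t,j}$ is determined by the data used in block $t$ and the tapes of stages after $h$. It is therefore $\mathcal G_t$-measurable. To define it on every outcome, use the same recursion whenever all pairs used in block $t$ are admissible, and set $F^{t,j}=0$ otherwise. Then $|F^{t,j}|\le b$ always. For fixed $h$, we thus have martingale differences bounded by $b^2$, with conditional variances $\V_z[(F^{t,j})^2]\le4b^2\V_zF^{t,j}$. Apply \eqref{eq:freedman} with $\eta=1/(8b^2)$ and sum over $h$. Altogether,
\[
\Gamma\le\tfrac12\Gamma+8Hb^2L+b^2M+4b\cE+b\sum_t\beta_t .
\]
Since $b\le13H$, the first claim follows.

For the second claim, take $f=V^*$ in \eqref{eq:telescope}. Let $\E_t$ denote expectation given the past up to and including $x_{t,0}$. By Approximation~\ref{appr}, the first sum has conditional mean at most $\varepsilon H^3$. Since $V^*(x_h)\ge P_{z_h}V^*$, the middle sum is at most $2H\sum_{h\ge1}(V^*(x_h)-P_{z_h}V^*)$, whose conditional mean is at most $2H(H+\varepsilon H^2)$. As $\varepsilon\le1/H$, we get $\E_t\sum_h\V_{z_{t,h}}V^*\le5H^2$. Each variable $\frac L{Hm_t}\sum_h\V_{z_{t,h}}V^*$ lies in $[0,H^2]$, so \eqref{eq:convert} and \eqref{eq:sums} finish the proof.
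\end{proof}

We now sum \eqref{eq:bellman}. The first $2B$ visits to each cell contribute at most $CBH^2D$ to $\cE$ in total, because $e_{t,h}\le11H$. At any later visit, if $z$ has been visited $N$ times before, then $n_t(z)\ge N-B\ge N/2$. Hence, for each cell,
\begin{equation}\label{eq:harmonic}
\sum_{\text{later visits to }z}\frac1{n_t(z)+m_t}\le\sum_{N=0}^{T-1}\frac2{N+1}\le CL .
\end{equation}
By \eqref{eq:sums}, \eqref{eq:harmonic} and Lemma~\ref{lem:var}, the first four terms of \eqref{eq:bellman} contribute at most $C\Xi$. Since $2^J\ge T$, the term $b_{J+1}$ contributes at most $CH^3$. Because $U^{t,j}=F^{t,j-1}-F^{t,j}$ and $b_{j+1}\le b_j$, Lemma~\ref{lem:var} also gives
\[
\eta_j\sum_{t,h}\V_{z_{t,h}}U^{t,j}\le C\tau(\cE+\Xi).
\]
Using \eqref{eq:harmonic} and Lemma~\ref{lem:chain} for the remaining terms, we obtain
\[
\cE\le C\Big[BH^2D+\Xi+H^3+\tau(J+1)(\cE+\Xi)+\frac L\tau\sum_{j=0}^Jb_j\big(HD2^jL^2+ML\big)\Big],
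\]
where $C$ does not depend on $\tau$. Choose $\tau=c/(J+1)$, with the absolute constant $c$ small enough that the coefficient of $\cE$ on the right is at most $1/2$. We have $J+1\le CL$, $b_j2^j\le52H^2$ and $b_j\le13H$. Therefore
\begin{equation}\label{eq:E}
\cE\le C\big(L\sqrt{H^3DT}+L^5H^3D+BH^2D+L^4\varepsilon H^2T\big).
\end{equation}

\subsection{From Bellman errors to regret}

Let $\zeta_t=V^t(x_{t,0})-Q^t(z_{t,0})$, which is zero in the synchronous order. By Lemma~\ref{lem:opt},
\[
V^*(x_{t,0})-V^{\pi^t}(x_{t,0})\le\beta_t+\zeta_t+Q^t(z_{t,0})-V^{\pi^t}(x_{t,0}).
\]
Put $d_t(z)=Q^t(z)-R_z-P_zV^t$. At every stage,
\[
Q^t(z_{t,h})-V^{\pi^t}(x_{t,h})=d_t(z_{t,h})+P_{z_{t,h}}(V^t-V^{\pi^t}).
\]
Since $|V^t-V^{\pi^t}|\le6H$, replacing $P_{z_{t,h}}$ by the true conditional law costs at most $12\varepsilon H$. The actions at stages $h\ge1$ are greedy, so iterating gives
\[
Q^t(z_{t,0})-V^{\pi^t}(x_{t,0})\le\E_t\sum_{h=0}^H|d_t(z_{t,h})|+12\varepsilon H^2 .
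\]
The sum inside the expectation always lies in $[0,22H^2]$. By \eqref{eq:convert}, with high probability,
\begin{equation}\label{eq:final}
\Reg(K,W)\le2\cE+C\Xi+\sum_t\zeta_t .
\end{equation}
Together with \eqref{eq:E}, this proves the bound in the synchronous order.

In the lagged order, the high-level action maximizes scores that differ from $Q^t$ by at most $\|V^t-V^{t-1}\|$, where the norm is the maximum over the states of stage $1$. So $\zeta_t\le2\|V^t-V^{t-1}\|$. The first active block has $\zeta_t\le10H$, and we consider the others.

Let $\bar V^t$ solve \eqref{eq:alg} with the Gaussian terms removed. Since $\sigma_t^2\le H/m_t$, each low-level Gaussian term is at most $\sqrt{2HL\kappa}/m_t\le(H\kappa+1)\sqrt L/m_t$ in absolute value. If $\Delta_h$ is the maximum of $|V^t-\bar V^t|$ at stage $h\ge1$, it follows that
\[
\Delta_h\le\max\{\Delta_{h+1},\,H\sqrt L/m_t\}+\sqrt L/m_t .
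\]
Hence $\|V^t-\bar V^t\|\le2H\sqrt L/m_t$.

At stages $h\ge1$, each noiseless backup is a weighted average of numbers in $[0,3H]$, with total weight $v_t(z)=n_t(z)+m_t\in[1,2T]$. Passing from $t-1$ to $t$ only adds weight. With the next-stage function held fixed, the average therefore changes by at most
\[
3H\,\frac{v_t(z)-v_{t-1}(z)}{v_t(z)}\le3H\log\frac{v_t(z)}{v_{t-1}(z)} .
\]
The backups are $1$-Lipschitz, so $\|\bar V^t-\bar V^{t-1}\|$ is at most the sum of these quantities over all cells. Summing over $t$ gives at most $6H^2D\log(2T)$. Thus $\sum_t\zeta_t\le C(\Xi+H^2DL)$, and \eqref{eq:final} proves the bound in the lagged order.

\subsection{The other two values of \texorpdfstring{$\Lambda$}{Lambda}}\label{app:variants}

\paragraph{The case $\Lambda=|\cS^{\low}|$.}
No envelopes are needed here. Let $e_{t,h}=|d_t(z_{t,h})|$. By Bernstein's inequality, with high probability, for all $z$, all $n<T$ and all successors $x'$,
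\[
\big|\#\{i\le n:y_{z,i}=x'\}-nP_z(x')\big|\le\sqrt{2nP_z(x')L}+L .
\]
Multiply by $|f(x')-P_zf|$, sum over $x'$, and use the Cauchy--Schwarz inequality. Simultaneously for all $f$ with $|f|\le b_0$,
\[
\Big|\sum_{i\le n}\big(f(y_{z,i})-P_zf\big)\Big|
\le\sqrt{2|\cS^{\low}|Ln\V_zf}+2b_0|\cS^{\low}|L
\le\eta_0n\V_zf+\frac{C|\cS^{\low}|L}{\eta_0}.
\]
Apply this to $f=F^{t,-1}$, using $V^t=V^*-\beta_t+F^{t,-1}$. The proof of Lemma~\ref{lem:bellman} then gives \eqref{eq:bellman} with the sum over $j$ and the term $b_{J+1}$ replaced by
\[
\eta_0\V_zF^{t,-1}+\frac{|\cS^{\low}|L}{\eta_0v}.
\]
For $j=-1$, Lemma~\ref{lem:var} uses only the algorithm's own errors, so it still applies. Taking $\tau$ to be a small absolute constant yields $\cE\le C(\Xi+BH^2D+L^2|\cS^{\low}|H^2D)$. The passage to regret is unchanged.

\paragraph{The doubling rule.}
Require in addition that $n+1$ be a power of two in every admissible pair. The algorithm's pairs satisfy this, and they are still nondecreasing in $t$ and determined by the past. The rule reduces $n_t(z)+1$ by a factor of at most two, so \eqref{eq:harmonic} holds with a larger constant.

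Each box now contains at most one admissible value of $n$. Two admissible operators from the same level-$j$ box therefore differ by $|\rho-\rho'|/(n+m_t)\le2^{-j}$, in place of $13H2^{-j}$. Thus \eqref{eq:F} and $\|U^{t,j}\|_\infty\le b_j$ hold with $b_j=13H2^{-j}$. With this choice, the term $L^5H^3D$ in \eqref{eq:E} becomes $L^5H^2D$, and the rest of the proof is unchanged. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $g=\lfloor H/3\rfloor$ and $X=|\cS^{\high}|$. The high-level states are independent and uniform. The low-level states are the labels $0,\dots,|\cS^{\low}|-3$ and two absorbing states, called good and bad. Number the low-level actions from $0$. Every block starts at label $0$ and has three phases.
\begin{enumerate}
\item In periods $1,\dots,g$, action $a$ moves label $u$ to $\min\{u|\cA^{\low}|+a,\ |\cS^{\low}|-3\}$. By the assumption on $|\cS^{\low}|$, every label can be reached.
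\item In periods $g+1,\dots,2g$, action $0$ keeps the label. Any other action \emph{exits}, to the good state with probability $1/2$ and to the bad state otherwise.
\item In the remaining $H-2g\ge H/3$ periods the state stays fixed, and the good state pays $1$ per period. All other rewards in the block are zero.
\end{enumerate}
An exit is specified by the high-level action, the period, the label and the low-level action. Since $g\ge H/5$, the number $I$ of exits satisfies
\[
I=|\cA^{\high}|\,g\,(|\cS^{\low}|-2)(|\cA^{\low}|-1)\ge2,\qquad XI\ge HD/20 .
\]
For each high-level state, independently choose one \emph{special} exit uniformly at random. Raise its probability of leading to the good state to $1/2+\Delta$, where $\Delta=\frac16\min\{1,\sqrt{XI/T}\}$. Every resulting environment satisfies both approximations of \citet{li2023}. A block that does not use the special exit has expected regret at least $\Delta H/3$.

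Fix a high-level state $s$ and the special exits of all other high-level states. Let $\mathbb P_i$ be the law of the trial, including the algorithm's randomness, when exit $i$ is special for $s$. Let $\mathbb P_0$ be the law when none is. Let $N_i$ count the blocks with high-level state $s$ that use exit $i$. Then $\sum_i\E_{\mathbb P_0}N_i\le T/X$, and the chain rule for relative entropy gives
\[
\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_i)=-\tfrac12\log(1-4\Delta^2)\,\E_{\mathbb P_0}N_i\le4\Delta^2\,\E_{\mathbb P_0}N_i .
\]
The high-level state of block $t$ is independent of the past, and all transitions before an exit are deterministic. So the probability of using exit $i$ in block $t$, given the past and $s_t^{\high}=s$, is the same $[0,1]$-valued function of the past in every environment. Pinsker's and Jensen's inequalities yield
\[
\frac1I\sum_{i=1}^I\mathbb P_i\big(\text{block }t\text{ uses exit }i\mid s_t^{\high}=s\big)
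\le\frac1I+\Delta\sqrt{\frac{2T}{XI}}\le\frac12+\frac{\sqrt2}6<\frac34 .
\]
Averaged over the special exits, the expected regret is therefore at least
\[
\frac{T\Delta H}{12}=\frac H{72}\min\{T,\sqrt{XIT}\}\ge\frac1{400}\min\{HT,\sqrt{H^3DT}\}.
\]
Some choice of special exits attains at least this average. \qed

\end{document}
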